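\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\del}{\partial}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar x}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\large\sc Subgradients in hyperplanes and in codimension two}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
For a lower semicontinuous function on $\R^n$, the estimates of radial subderivatives by nearby limiting or Clarke subgradients hold inside almost every hyperplane. Smaller affine subspaces do not suffice: for $n\ge3$ we construct a uniformly continuous function whose Clarke subdifferential is non-empty at no more than $2n-3$ points of each affine subspace of codimension two and, if $n\ge4$, at no three collinear points. For Clarke subgradients, the hyperplane theorem extends to locally uniformly continuous functions on separable Banach spaces. For continuous functions it fails in every infinite dimensional Banach space.

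\section{Introduction}
Rockafellar \cite{Roc82}, in a passage on subgradient methods recalled in \cite{Las17}, writes
{\small
\begin{quote}
One of the main hopes is that by generating a number of subgradients at various points in some neighborhood of $x$, the behavior of $f$ around $x$ can roughly be assessed.
\end{quote}
}
When $f$ is not Lipschitz, one needs to know where these subgradients can be found. Lassonde \cite{Las16} deduces from his duality formula that, under radial accessibility, the upper radial subderivative $f^r_+(\xb;u)$ is bounded by means of subgradients taken in arbitrarily thin cones around the ray $\xb+\R_+u$. He also observes that the cones cannot be replaced by the ray itself \cite[Remark 5.1\,(d)]{Las16}. His example is an extended-real-valued function with one exceptional line, the boundary of its domain. This leaves open whether most rays would do for a continuous function and, if not, how large an affine subspace through the ray is needed.

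We show that the threshold is codimension one. For a lower semicontinuous function on $\R^n$, the estimates of \cite{JL14,Las16} hold inside almost every hyperplane of any given direction, with limiting or Clarke subgradients of $f$ taken at points of that hyperplane (Theorem \ref{hyper} and Corollary \ref{direc}). In the plane they therefore hold radially along almost every line. For a continuous function and $n\ge3$, every ray lies in a suitable hyperplane (Theorem \ref{pencil}).

On the other hand, for $n\ge 3$ a single function rules out all affine subspaces of codimension two: each contains at most $2n-3$ points carrying a Clarke subgradient (Theorem \ref{thin}). In every separable Banach space of dimension at least four, there is a function for which no three such points are collinear. At distances at most $1$, these functions can be given any concave modulus of continuity weaker than Lipschitz.

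With Clarke subgradients, the hyperplane theorem also holds for locally uniformly continuous functions on separable Banach spaces. Continuity alone suffices only in finite dimension (Theorem \ref{infinite}).

The theorems of \cite{JL14,Las16}, like Zagrodny's mean value theorem \cite{Zag88}, give subgradients near a segment without confining them to a proper affine subspace. The closest positive results we know are Clarke's theorem that problems with inequality constraints are calm for almost all right-hand sides \cite{Cla76}, and the existence of descent curves along which the limiting slope is finite almost everywhere, see Drusvyatskiy-Ioffe-Lewis \cite[Theorem 3.4]{DIL15}. As for examples, Tran and Yu \cite{TY26} use a planar skeleton of segments to control the Fr\'echet semidifferentials of a continuous function. Emptying the Clarke subdifferential is a more demanding requirement than emptying the Fr\'echet one: if a continuous function has dense local minima, then $0$ is a limiting subgradient at every point.

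\section{Subderivatives and subdifferentials}
Throughout, $X$ is a real Banach space, $B^*$ is the closed unit ball of its dual $X^*$, $B(x,r)$ is a closed ball, and $d_S$ is the distance to a set $S$. Functions $f:X\to\xR$ are proper and lower semicontinuous (lsc). For $\xb\in\dom f$ and $u\in X$, the lower and upper \textit{radial subderivatives} and the \textit{Clarke-Rockafellar subderivative} are
\begin{gather*}
f^r(\xb;u):=\liminf_{t\searrow0}\frac{f(\xb+tu)-f(\xb)}t,\qquad
f^r_+(\xb;u):=\limsup_{t\searrow0}\frac{f(\xb+tu)-f(\xb)}t,\\
f^\uparrow(\xb;u):=\sup_{\delta>0}\limsup_{\substack{t\searrow0\\(x,f(x))\to(\xb,f(\xb))}}\ \inf_{u'\in B(u,\delta)}\frac{f(x+tu')-f(x)}t.
\end{gather*}
The function $f^\uparrow(\xb;\cdot)$ is convex \cite{Roc80}. The \textit{Clarke subdifferential} is
\[
\del_Cf(\xb):=\{x^*\in X^*:\la x^*,u\ra\le f^\uparrow(\xb;u)\ \text{for all }u\in X\}.
\]
In finite dimension it contains the \textit{limiting subdifferential} $\del_Lf(\xb)$ of \cite[Definition 8.3]{RW98}. Every subdifferential $\del$ in the sense of \cite{Las16} satisfies $\del f\subset\del_Cf$, so our examples of emptiness of $\del_Cf$ apply to all of them. We put
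\[
f^\del(x;u):=\sup\{\la x^*,u\ra:x^*\in\del f(x)\},\qquad \sup\emptyset=-\infty .
\]

We write $x_i\to_v\xb$ if $x_i=\xb+t_iv_i$ with $t_i>0$, $t_i\to0$ and $v_i\to v$. The corresponding open drops are $D(\xb,v,\eps):=\{\xb+tv':0<t<\eps,\ \|v'-v\|<\eps\}$, and for $A\subset X$ we let
\[
\limsup_{x\to_v\xb,\ x\in A}F(x):=\inf_{\eps>0}\,\sup\{F(x):x\in A\cap\dom f\cap D(\xb,v,\eps)\}.
\]
The function $f$ is \textit{radially accessible} at $\xb$ from $u$ if $\liminf_{t\searrow0}f(\xb+tu)=f(\xb)$. At such points, \cite[Theorem 8]{Las16} asserts that
\begin{equation}\label{link}
f^r_+(\xb;u)\le\inf_{\alpha\ge0}\ \limsup_{x\to_u\xb,\ x\in A}f^\del(x;u+\alpha(\xb-x))
\end{equation}
with $A=X$. Our question is how small the affine subspace $A$ can be. We shall use two one-dimensional facts, \cite[Lemma 6 and Proposition 7]{Las16}:

\begin{proposition}[Radial estimates]\label{radial}
Let $f:X\to\xR$ be lsc.

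{\rm(a)} If $x,y\in\dom f$, then $f(y)-f(x)\le f^r(x+t(y-x);y-x)$ for some $t\in[0,1[$.

{\rm(b)} If $f$ is radially accessible at $\xb\in\dom f$ from $u$, there are $\mu_i\searrow0$ such that $f(\xb+\mu_iu)\to f(\xb)$ and $f^r_+(\xb;u)\le\liminf_if^r(\xb+\mu_iu;u)$.
\end{proposition}

Ekeland's principle \cite{Eke74} is used in the following form. If $g$ is lsc and bounded below on a closed set $Z$, $z\in Z\cap\dom g$ and $\eta>0$, there is $z'\in Z$ such that $g(z')+\eta\|z'-z\|\le g(z)$ and $z'$ minimizes $g+\eta\|\cdot-z'\|$ on $Z$.

\section{Presence and absence of subgradients}
Let $W\subset X^*$ be convex and weak$^*$ compact. We call $x\in\dom f$ a \textit{$W$-point} of $f$ if for every sufficiently small $h\in X$ there is $w^*\in W$ with
\[
f(x+h)\ge f(x)+\la w^*,h\ra .
\]
Let $E(W)$ be the set of $x\in\dom f$ for which there are $W$-points $x_i$ with $(x_i,f(x_i))\to(x,f(x))$. This set is Borel, being the preimage of a closed subset of $X\times\R$ under $x\mapsto(x,f(x))$.

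\begin{lemma}[Presence of subgradients]\label{presence}
If $x\in E(W)$, then $\del_Cf(x)$ meets $W$. If $X$ is finite dimensional, $\del_Lf(x)$ also meets $W$.
\end{lemma}

\begin{proof}
The function $\sigma(u):=\min_{w^*\in W}\la w^*,u\ra$ is concave and Lipschitz. Let $x_i$ be $W$-points as above. Testing the definition of $f^\uparrow(x;u)$ at the points $x_i$, with sufficiently small steps $t_i$, gives
\[
f^\uparrow(x;u)\ge\sup_{\delta>0}\ \inf_{B(u,\delta)}\sigma=\sigma(u).
\]
Also $f^\uparrow(x;0)\le0=\sigma(0)$. The sandwich theorem thus gives $x^*\in X^*$ with $\sigma\le x^*\le f^\uparrow(x;\cdot)$. Then $x^*\in\del_Cf(x)$, and $x^*\in W$ by weak$^*$ separation.

In finite dimension, $x_i$ is a local minimizer of $f-\sigma(\cdot-x_i)$, so the sum rule \cite[10.10]{RW98} gives $x_i^*\in\del_Lf(x_i)\cap W$. Any cluster point of $(x_i^*)$ lies in $\del_Lf(x)\cap W$ by \cite[8.7]{RW98}.
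\end{proof}

The \textit{slope} of $f$ at $x$ is $|\nabla f|(x):=\limsup_{y\to x}(f(x)-f(y))^+/\|x-y\|$. The next proof is the usual error bound argument, compare \cite[Lemma 2.5]{DIL15}.

\begin{lemma}[Absence of subgradients]\label{absence}
Let $f:X\to\R$ be continuous. If for every $M>0$ one has $|\nabla f|>M$ on some neighbourhood of $\xb$, then $\del_Cf(\xb)=\emptyset$.
\end{lemma}

\begin{proof}
Let $|\nabla f|>M$ on $B(\xb,2r)$, and let $x\in B(\xb,r)$ and $0<s\le r$. Then $\inf_{B(x,s)}f\le f(x)-Ms$. Indeed, otherwise Ekeland's principle on $B(x,s)$ with $\eta=M$ would give an interior point of this ball with slope at most $M$. Taking $s=t\delta$, we see that the upper limit in the definition of $f^\uparrow(\xb;0)$ is at most $-M\delta$. Since $M$ is arbitrary, $f^\uparrow(\xb;0)=-\infty$.
\end{proof}

\begin{lemma}[Penalization]\label{penal}
Let $Z\subset X$ be closed, $g$ be lsc, $z\in Z\cap\dom g$, and $\psi:X\to\R_+$ be continuous with $\psi(z)=0$. Assume that, for some $r>0$, $g$ is bounded below on $Z\cap B(z,r)$ and
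\begin{equation}\label{penhyp}
(x_k)\subset Z\cap B(z,r),\quad\psi(x_k)\to0\quad\Longrightarrow\quad\liminf_kg(x_k)\ge g(z).
\end{equation}
Then for every $\eta>0$ there are $z_k\in Z$ with $z_k\to z$ and $g(z_k)\to g(z)$ such that, for large $k$, $z_k$ is a local minimizer of $g+k\psi+\eta\|\cdot-z_k\|$ on $Z$.
\end{lemma}

\begin{proof}
Ekeland's principle for $g+k\psi$ gives a point $z_k$ minimizing $g+k\psi+\eta\|\cdot-z_k\|$ on $Z\cap B(z,r)$, with
\[
g(z_k)+k\psi(z_k)+\eta\|z_k-z\|\le g(z).
\]
Since $g$ is bounded below, $\psi(z_k)\to0$. By \eqref{penhyp} and the same inequality, $z_k\to z$ and $g(z_k)\to g(z)$. In particular $z_k$ is eventually interior to $B(z,r)$.
\end{proof}

\section{Subgradients in hyperplanes}
In this section $\del$ stands for $\del_C$ or, when $X$ is finite dimensional, for either of $\del_C$ and $\del_L$. Given $\xi\in X^*$ of norm one, we let $Y:=\ker\xi$ and $H_c:=\xi^{-1}(c)$.

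The following theorem confines the sequence of \cite[Theorem 2.1]{JL14} to a hyperplane. The subgradients are those of $f$ itself, so the result does not follow by restricting $f$ to $H_c$. Note that (H1) covers every lsc function on $\R^n$.

\begin{theorem}[Link inside almost every hyperplane]\label{hyper}
Let $X$ be a separable Banach space, $\xi\in X^*$ have norm one and $f:X\to\xR$ be lsc. Assume one of the following:

{\rm(H1)} $X$ is reflexive and $f$ is weakly sequentially lsc;

{\rm(H2)} $f$ is real-valued and locally uniformly continuous.

\noindent
Then there is a Lebesgue null set $N\subset\R$ with the following property. For all $c\notin N$, $z\in H_c\cap\dom f$ and $u\in Y$, there is a sequence $((x_i,x_i^*))\subset\del f$ such that $x_i\in H_c$, $x_i\to z$, $f(x_i)\to f(z)$,
\[
f^r(z;u)\le\liminf_i\,\la x_i^*,u\ra\quad\text{and}\quad\limsup_i\,\la x_i^*,x_i-z\ra\le0 .
\]
\end{theorem}

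\begin{proof}
\textit{First step.} We define $N$. Let $\mathcal U$ be a countable base of open sets of $X\times\R$ and $Y_0$ a countable dense subset of $Y$. Let $\mathcal Q$ be the countable family of sets
\begin{equation}\label{defQ}
Q=\{x^*\in X^*:\|x^*|_Y\|\le m,\ \la x^*,y_1\ra\ge q_1,\ \la x^*,y_2\ra\ge q_2\}
\end{equation}
with $m\in\N$, $y_1,y_2\in Y_0$ and $q_1,q_2\in\Q$. For $U\in\mathcal U$ and $Q\in\mathcal Q$, put
\[
A(U,Q):=\Big\{\xi(x):x\in\bigcup_{k\in\N}E(Q\cap kB^*),\ (x,f(x))\in U\Big\}.
\]
This is a continuous image of a Borel subset of $X$, hence Lebesgue measurable \cite[Theorem 21.10]{Kec95}. Up to a null set, its complement is a countable union of compact sets. By Lebesgue's density theorem there is a single null set $N$ such that, for all $U$ and $Q$,
\begin{equation}\label{density}
\begin{gathered}
\text{every }c\notin N\cup A(U,Q)\text{ is a density point}\\
\text{of a compact set }C\text{ disjoint from }A(U,Q).
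\end{gathered}
\end{equation}

Fix $c\notin N$, $z\in H_c\cap\dom f$ and $u\in Y$. If $f^r(z;u)=-\infty$, a sequence that works for the direction $0$ also works for $u$, so we may exclude this case. Let $\lambda:=0$ if $u=0$, and let $\lambda<f^r(z;u)$ be any real number otherwise. It suffices to find, for each $\eps>0$, a pair $(x,x^*)\in\del f$ with $x\in H_c$ and
\begin{equation}\label{goal}
\|x-z\|<\eps,\quad|f(x)-f(z)|<\eps,\quad\la x^*,u\ra\ge\lambda-4\eps,\quad\la x^*,x-z\ra\le5\eps .
\end{equation}

\medbreak
\textit{Second step.} We find $U$ and $Q$ such that $c\in A(U,Q)$ implies \eqref{goal}. Here we penalize the distance to a ray, in the manner of \cite{JL14,Las16}.

Take $\ell\in X^*$ with $\la\ell,u\ra=\lambda$, and $\eta\in{]0,\eps[}$ with $2\eta\|u\|\le\eps$ and $\eta(\|\ell\|+1+2\eta)\le\eps$. Let $S:=z+\R_+u$. For small $r>0$, the function $f-\ell$ is bounded below on $B(z,r)$, and $z$ minimizes it on the compact set $S\cap B(z,r)$. By lower semicontinuity, \eqref{penhyp} holds for $Z=H_c$, $g=f-\ell$ and $\psi=d_S$. Lemma \ref{penal} gives $\kappa\ge1$ and $z'\in H_c$, with $\|z'-z\|<\eta$ and $|f(z')-f(z)|<\eta$, such that
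\begin{equation}\label{locmin}
z'\text{ is a local minimizer of }f+\varphi\text{ on }H_c,\qquad\varphi:=-\ell+\kappa d_S+\eta\|\cdot-z'\|.
\end{equation}
The function $\varphi$ is convex and Lipschitz. Put
\[
P:=\eta B^*-\bigcup\{\del\varphi(x):x\in B(z',\eta/\kappa)\}.
\]
Each $p^*\in P$ has the form $\ell-\kappa\zeta+b^*$, where $\|b^*\|\le2\eta$ and $\zeta\in\del d_S(x)$ for some $x\in B(z',\eta/\kappa)$. We have $\|\zeta\|\le1$,
\[
\la\zeta,u\ra\le d_S(x+u)-d_S(x)\le0,\qquad\la\zeta,z-z'\ra\le-d_S(x)+\|x-z'\|\le\eta/\kappa .
\]
So, for an integer $m\ge\|\ell\|+\kappa+2\eta$, every $p^*\in P$ satisfies
\[
\|p^*\|\le m,\qquad\la p^*,u\ra\ge\lambda-\eps,\qquad\la p^*,z-z'\ra\ge-\eps .
\]
Choose $y_1,y_2\in Y_0$ within $\eps/m$ of $u$ and $z-z'$ respectively, and rationals $q_1\in[\lambda-3\eps,\lambda-2\eps]$ and $q_2\in[-3\eps,-2\eps]$. The set $Q$ in \eqref{defQ} then satisfies
\begin{equation}\label{PQ}
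P+\R\xi\subset Q,
\end{equation}
and every $x^*\in Q$ satisfies $\la x^*,u\ra\ge\lambda-4\eps$ and $\la x^*,z'-z\ra\le4\eps$. Choose $U\in\mathcal U$ containing $(z',f(z'))$ and so small that $(x,t)\in U$ implies $\|x-z\|<\eps$, $|t-f(z)|<\eps$ and $\|x-z'\|<\eps/m$.

If $c\in A(U,Q)$, Lemma \ref{presence} gives $x\in H_c$ with $(x,f(x))\in U$ and $x^*\in\del f(x)\cap Q$. Since $x-z'\in Y$, we have $\la x^*,x-z'\ra\le\eps$, and \eqref{goal} follows.

\medbreak
\textit{Third step.} We prove that $c\in A(U,Q)$. Suppose not, and take $C$ from \eqref{density}. Define
\[
\theta(s):=\Big|\int_c^s\mathbf 1_C(t)\,dt\Big|,\qquad\psi:=\theta\circ\xi,\qquad g:=f+\varphi .
\]
The function $\theta$ is $1$-Lipschitz and locally constant outside $C$. Since $c$ is a density point of $C$, $\theta(s_k)\to0$ implies $s_k\to c$.

We check \eqref{penhyp} at $z'$ with $Z=X$. By \eqref{locmin}, there is $r'>0$ such that $z'$ minimizes $g$ on $H_c\cap B(z',2r')$ and $g$ is bounded below on $B(z',2r')$. Under (H2) we also require $g$ to be uniformly continuous on this ball. Let $x_k\in B(z',r')$ with $\psi(x_k)\to0$, so that $\xi(x_k)\to c$. Under (H1), every subsequence of $(x_k)$ has a further subsequence converging weakly to a point of $H_c\cap B(z',r')$, and $g$ is weakly sequentially lsc. Under (H2), there are $x_k'\in H_c$ with $\|x_k-x_k'\|\to0$, whence $g(x_k)-g(x_k')\to0$. In both cases $\liminf_kg(x_k)\ge g(z')$.

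Lemma \ref{penal} now gives $w_k\to z'$ with $f(w_k)\to f(z')$ such that, for each large $k$ and all sufficiently small $h\in X$,
\[
f(w_k+h)-f(w_k)\ge-\big(\varphi(w_k+h)-\varphi(w_k)\big)-\eta\|h\|-k\big(\psi(w_k+h)-\psi(w_k)\big).
\]
We may assume $w_k+h\in B(z',\eta/\kappa)$. Since $\varphi(w_k+h)-\varphi(w_k)\le\la y^*,h\ra$ for $y^*\in\del\varphi(w_k+h)$, we obtain
\begin{equation}\label{key}
f(w_k+h)-f(w_k)\ge\la p^*+\tau\xi,h\ra\quad\text{for some }p^*\in P,\ |\tau|\le k .
\end{equation}
By \eqref{PQ}, $w_k$ is a $(Q\cap(m+k)B^*)$-point. Hence $\xi(w_k)\in A(U,Q)$ for large $k$, and so $\xi(w_k)\notin C$. But then $\psi$ is constant near $w_k$, and \eqref{key} holds with $\tau=0$. Thus $w_k$ is a $(Q\cap mB^*)$-point, with $m$ independent of $k$. It follows that $z'\in E(Q\cap mB^*)$, so $c=\xi(z')\in A(U,Q)$, a contradiction.
\end{proof}

\begin{remark}\label{nullsets}
Any null set $N$ can consist of exceptional values. Take open sets $O_j\supset N$ of measure at most $2^{-j}$, $j\ge1$, and put $h:=1+\sum_j\mathbf 1_{O_j}$. This function is lsc and infinite on $N$, and $\int(h-1)\le1$. Then $f(x):=\int_0^{\xi(x)}h$ is uniformly continuous, and $\del_Cf$ is empty on $\xi^{-1}(N)$ by Lemma \ref{absence}.
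\end{remark}

We deduce hyperplane versions of one half of the duality formula \cite[Theorem 3]{Las16} and of the refined estimate \cite[Theorem 9]{Las16}.

\begin{corollary}[Directional estimates inside hyperplanes]\label{direc}
Under the assumptions of Theorem \ref{hyper}, let $c\notin N$, $\xb\in H_c\cap\dom f$ and $u\in Y$.

{\rm(a)} For all $v\in Y$ and $\alpha\ge0$,
\[
\limsup_{x\to_v\xb,\ x\in H_c}f^r(x;u+\alpha(\xb-x))\le\limsup_{x\to_v\xb,\ x\in H_c}f^\del(x;u+\alpha(\xb-x)).
\]

{\rm(b)} If $f$ is radially accessible at $\xb$ from $u$, there is a sequence $((x_i,x_i^*))\subset\del f$ such that $x_i\in H_c$, $x_i\to_u\xb$, $f(x_i)\to f(\xb)$ and
\[
f^r_+(\xb;u)\le\liminf_i\,\la x_i^*,u+\alpha(\xb-x_i)\ra\quad\text{for all }\alpha\ge0 .
\]
In particular \eqref{link} holds with $A=H_c$. When $\dim X=2$ and $u\ne0$, the convergence is radial.
\end{corollary}

\begin{proof}
Both parts use the identity
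\begin{equation}\label{identity}
\la x^*,u+\alpha(\xb-x)\ra=\la x^*,u+\alpha(\xb-z)\ra-\alpha\la x^*,x-z\ra .
\end{equation}
For (a), apply Theorem \ref{hyper} at each $z\in H_c\cap\dom f\cap D(\xb,v,\eps)$ in the direction $u+\alpha(\xb-z)\in Y$, and recall that the drop is open.

For (b), let $z_i:=\xb+\mu_iu$ with $\mu_i$ from Proposition \ref{radial}\,(b). Theorem \ref{hyper} gives $(x_i,x_i^*)\in\del f$ with $x_i\in H_c$, $\|x_i-z_i\|\le\mu_i/i$, $|f(x_i)-f(z_i)|\le1/i$ and
\[
\la x_i^*,u\ra\ge\min\{i,f^r(z_i;u)\}-1/i,\qquad\la x_i^*,x_i-z_i\ra\le1/i .
\]
By \eqref{identity}, $\la x_i^*,u+\alpha(\xb-x_i)\ra\ge(1-\alpha\mu_i)\la x_i^*,u\ra-\alpha/i$, and the conclusion follows.
\end{proof}

For continuous functions in dimension at least three, the exceptional points can be removed by rotating the hyperplane around the ray.

\begin{theorem}[A hyperplane through every ray]\label{pencil}
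Let $n\ge3$, $f:\R^n\to\R$ be continuous, $\xb\in\R^n$ and $u\ne0$. There is a hyperplane $H\supset\xb+\R u$ such that $H\cap\dom\del f$ is dense in $H$ and \eqref{link} holds with $A=H$.
\end{theorem}

\begin{proof}
\textit{First step.} It suffices to treat $\del=\del_L$. Choose coordinates $\R^n=\R^{n-2}\times\R\times\R$ with $\xb=0$ and $u\in Z:=\R^{n-2}\times\{0\}\times\{0\}$. Let $\Phi(p,s,c):=(p,s,cs)$. Apply Theorem \ref{hyper} to $f\circ\Phi$, with $\xi$ the last coordinate, and fix $c\notin N$.

The restriction of $\Phi$ to $H_c$ is an affine bijection onto a hyperplane $H\supset Z$, and its linear part is $\Phi'(x)|_Y$ for every $x\in H_c$. Where $s\ne0$, $\Phi$ is a local diffeomorphism, so $\del_L(f\circ\Phi)(x)=\Phi'(x)^*\del_Lf(\Phi(x))$ by \cite[10.7]{RW98}. Therefore the conclusion of Theorem \ref{hyper} holds for $f$ inside $H$, at every point of $H\setminus Z$ and in every direction of $H$. This proves the density.

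\medbreak
\textit{Second step.} Let $\alpha\ge0$, $\lambda<f^r_+(0;u)$ and $\eps>0$ with $\alpha\eps<1$. By continuity there are $0<t_1<t_2<\eps$ with $f(t_2u)-f(t_1u)>\lambda(t_2-t_1)$. For $y\in H\setminus Z$ small enough, the segment
\[
z(t):=tu+(1-\alpha t)y,\qquad t_1\le t\le t_2,
\]
lies in $D(0,u,\eps)\cap(H\setminus Z)$ and satisfies $f(z(t_2))-f(z(t_1))>\lambda(t_2-t_1)$. Its velocity is $w:=u-\alpha y$, and $u-\alpha z(t)=(1-\alpha t)w$.

Proposition \ref{radial}\,(a) gives $t\in[t_1,t_2[$ with $f^r(z(t);w)>\lambda$. By the first step there is $(x,x^*)\in\del_Lf$ with $x\in H\cap D(0,u,\eps)$, $\la x^*,w\ra>\lambda$ and $\la x^*,x-z(t)\ra<\eps$. Then \eqref{identity} yields
\[
\la x^*,u-\alpha x\ra\ge\lambda-\alpha\eps(|\lambda|+1).
\]
Let $\eps\searrow0$ and then $\lambda\nearrow f^r_+(0;u)$.
\end{proof}

\begin{remark}
Theorem \ref{pencil} is false for $n=2$: take $f(s,t):=t^{1/3}$, $\xb=0$ and $u=(1,0)$.
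\end{remark}

\section{Failure in codimension two}
A \textit{non-Lipschitz modulus} is a continuous, concave, non-decreasing function $\omega:\R_+\to\R_+$ with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\searrow0$.

\begin{theorem}[Subgradients at points in general position]\label{thin}
Let $X$ be a separable Banach space of dimension $n$, $2\le n\le\infty$, and let $\omega$ be a non-Lipschitz modulus. There is a function $f:X\to\R$ with
\begin{equation}\label{modulus}
|f(x)-f(y)|\le\omega(\|x-y\|)\quad\text{whenever }\|x-y\|\le1,
\end{equation}
such that $\dom\del_Cf$ is covered by countably many polynomial arcs and:

{\rm(a)} if $n<\infty$ and $1\le p\le n-2$, the number of points of $\dom\del_Cf$ in any $p$-dimensional affine subspace is strictly less than
\[
p+1+\frac{p+1}{n-p-1}\,;
\]

{\rm(b)} if $4\le n\le\infty$, no three points of $\dom\del_Cf$ are collinear.
\end{theorem}

\begin{proof}
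We build a dense network of arcs and let $f$ be a weighted distance along the network. Distances of this kind are a standard tool in analysis on metric spaces, see \cite{Hei01}.

Take countable sets $V_0\subset V_1\subset\cdots$ such that each point of $X$ is within $2^{-k}$ of a point of $V_k$. If $n<\infty$, we identify $X$ with $\R^n$, keeping its norm, and take $V_k:=2^{-k}q\,\mathbb Z^n$ with a small rational $q>0$. Let $\mathcal E_k$ be the set of triples $e=(k,v,w)$ with $v\in V_k$, $w\in V_{k+1}$ and $\|v-w\|\le3\cdot2^{-k}$. We shall choose $X$-valued polynomials $P_e$ and a countable set $S$ with $\{0,1\}\subset S\subset[0,1]$, and put
\[
\gamma_e(t):=(1-t)v+tw+t(1-t)P_e(t),\qquad\Gamma:=\bigcup_k\bigcup_{e\in\mathcal E_k}\gamma_e([0,1]\setminus S).
\]
The requirements are:
\begin{itemize}
\item[(i)] $\|\gamma_e'\|\le4\cdot2^{-k}$ on $[0,1]$ for $e\in\mathcal E_k$;
\item[(ii)] $\bigcup_{e\in\mathcal E_k}\gamma_e(T)$ is closed for every $k$ and every compact $T\subset{]0,1[}$;
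\item[(iii)] assertions (a) and (b) hold with $\Gamma$ in place of $\dom\del_Cf$.
\end{itemize}

\textit{First step: the network when $n<\infty$.} Take each $P_e$ of degree $2n-1$. The coordinates of all the coefficients of all the $P_e$ form a countable family of real numbers. Choose them successively, algebraically independent over $\Q$ and small enough for (i). Let $S$ be the set of $t\in[0,1]$ that are algebraic over the countable field they generate. Property (ii) holds because a bounded set meets only finitely many arcs of a given level $k$.

We verify (iii) by counting parameters. Suppose that $\nu$ distinct points $x_i=\gamma_{e_i}(t_i)$, with $t_i\notin S$ and $1\le\nu\le2n$, lie in an affine subspace of dimension $p\le n-2$. After a permutation of coordinates, this subspace is the graph of an affine map $\R^p\to\R^{n-p}$, which has $(p+1)(n-p)$ coefficients. So the field $\mathbb L$ generated by the $t_i$ and the coordinates of the $x_i$ has transcendence degree at most
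\[
\nu+p\nu+(p+1)(n-p)
\]
over $\Q$. Let $a_1,\dots,a_m$ be the coordinates of the coefficients of the polynomials $P_{e_i}$, each polynomial being listed once. The endpoints $v_i,w_i$ of $\gamma_{e_i}$ are rational, so
\[
P_{e_i}(t_i)=\frac{x_i-(1-t_i)v_i-t_iw_i}{t_i(1-t_i)},\qquad i=1,\dots,\nu,
\]
is a system of $n\nu$ linear equations in $a_1,\dots,a_m$ over $\mathbb L$. Its rank is $n\nu$, by Vandermonde's determinant, since the pairs $(e_i,t_i)$ are distinct and $\nu\le2n$. Hence $\mathbb L(a_1,\dots,a_m)$ has transcendence degree at most $m-n\nu$ over $\mathbb L$. This field contains the $m+1$ algebraically independent numbers $a_1,\dots,a_m,t_1$. Therefore
\[
m+1\le\nu+p\nu+(p+1)(n-p)+m-n\nu,
\]
which gives
\[
\nu<\frac{(p+1)(n-p)}{n-p-1}=p+1+\frac{p+1}{n-p-1}\le2n-2 .
\]
In particular the subspace cannot contain $2n$ points of $\Gamma$, so the restriction $\nu\le2n$ loses nothing. This proves (a) for $\Gamma$, and (b) is the case $p=1$.

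\medbreak
\textit{Second step: the network when $n=\infty$.} Let $S:=\{0,1\}$ and enumerate $\bigcup_k\mathcal E_k$ as $e_1,e_2,\dots$. For $e_i=(k,v,w)$, let $L_i$ be the finite dimensional space spanned by $v$, $w$ and the arcs already constructed. Choose unit vectors $b_i,b_i'$ linearly independent modulo $L_i$. By Riesz's lemma, choose a unit vector $a_i$ at distance at least $1/2$ from $L_i+\R b_i+\R b_i'$. Put
\[
P_{e_i}(t):=2^{-k-2}(a_i+tb_i+t^2b_i').
\]
The derivative of $t(1-t)P_{e_i}(t)$ has norm at most $2^{-k-2}(3+3/4)$, which gives (i). The point $\gamma_{e_i}(t)$ is at distance at least $2^{-k-3}t(1-t)$ from all earlier arcs. So, for fixed $k$ and $T$, the compact sets $\gamma_e(T)$, $e\in\mathcal E_k$, are uniformly separated, which gives (ii).

Any three distinct points of $\Gamma$ are linearly independent. Indeed, in a non-trivial linear relation between them, consider the last arc $e_i$ that occurs with a non-zero coefficient. Modulo $L_i$, we get a non-trivial relation between at most three vectors $a_i+tb_i+t^2b_i'$ with distinct values of $t$, which is impossible. This gives (iii).

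\medbreak
\textit{Third step: the weight.} Define
\[
M_0:=\omega(1),\qquad M_{k+1}:=\min\{\tfrac32M_k,\ 2^{k+1}\omega(2^{-k-1})\}.
\]
The sequence $2^k\omega(2^{-k})$ is non-decreasing and unbounded. Hence so is $(M_k)$, and
\begin{equation}\label{tail}
M_k2^{-k}\le\omega(2^{-k}),\qquad\sum_{j\ge k}M_j2^{-j}\le4M_k2^{-k}.
\end{equation}
As in Remark \ref{nullsets}, take a lsc function $h:[0,1]\to[1,+\infty]$, infinite on $S$, with $\int_0^1h\le2$. For $M>0$ let
\[
F_M:=\bigcup_k\bigcup_{e\in\mathcal E_k}\gamma_e(\{h\le M/M_k\})\subset\Gamma .
\]
Only finitely many $k$ contribute, so $F_M$ is closed by (ii). The function $\rho(x):=\inf\{M:x\in F_M\}$, with $\inf\emptyset=+\infty$, is Borel, and
\begin{equation}\label{rho}
\rho\ge M\ \text{ outside }F_M,\qquad\rho(\gamma_e(t))\le M_kh(t)\ \text{ for }e\in\mathcal E_k .
\end{equation}
Call $\int_\gamma\rho\,ds$ the cost of a rectifiable path $\gamma$, and let $d(x,y)$ be the infimum of the costs of the rectifiable paths from $x$ to $y$. Then $d$ is symmetric and satisfies the triangle inequality. By (i) and \eqref{rho}, an arc of level $k$ costs at most $8M_k2^{-k}$.

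Let $2^{-k-1}<\|x-y\|\le2^{-k}$ with $k\ge0$. For $j\ge k$, choose $v_j,w_j\in V_j$ within $2^{-j}$ of $x$ and $y$ respectively. Then $(k,v_k,w_k)\in\mathcal E_k$, while $(j,v_j,v_{j+1})$ and $(j,w_j,w_{j+1})$ belong to $\mathcal E_j$. These arcs, together with $x$ and $y$, form a rectifiable path from $x$ to $y$. By \eqref{tail} and the concavity of $\omega$,
\[
d(x,y)\le8M_k2^{-k}+16\sum_{j\ge k}M_j2^{-j}\le72\,\omega(2^{-k})\le144\,\omega(\|x-y\|).
\]
Fix $x_0\in\Gamma$. The function $f:=d(\cdot,x_0)/144$ is therefore finite and satisfies \eqref{modulus}.

\medbreak
\textit{Fourth step: the subdifferential.} Let $x\notin F_M\cup\{x_0\}$, and let $s>0$ be so small that $B(x,s)$ misses this closed set. By \eqref{rho}, a path from $x$ to $x_0$ has already cost at least $Ms$ when it first reaches the boundary of $B(x,s)$. Thus
\[
d(x,x_0)\ge Ms+\inf_{\|y-x\|=s}d(y,x_0),
\]
and $|\nabla f|(x)\ge M/144$. If $\xb\notin\Gamma$, the complement of $F_M\cup\{x_0\}$ is a neighbourhood of $\xb$ for every $M$, so $\del_Cf(\xb)=\emptyset$ by Lemma \ref{absence}. Hence $\dom\del_Cf\subset\Gamma$, and (iii) completes the proof.
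\end{proof}

\begin{remark}
(a) Let $n\ge3$, and let $A$ be a line or, when $n<\infty$, any affine subspace of codimension at least two. Then $A\cap\dom\del_Cf$ is finite, with at most $2n-3$ points when $n<\infty$. So at no point $\xb$, for no direction $u\ne0$ and for no subdifferential can the sequences of \cite[Theorems 5 and 9]{Las16} be chosen in $A$. The right-hand side of \eqref{link} is $-\infty$ for all $\xb$ and all $u\ne0$. By Proposition \ref{radial}\,(a), the left-hand side exceeds $-\infty$ on a dense subset of every line of direction $u$.

\smallbreak
(b) The assumption on $\omega$ is sharp. If $\omega(t)/t$ is bounded, \eqref{modulus} makes $f$ Lipschitz. Then $\del_Cf$ is everywhere non-empty and $f^r\le f^{\del_C}$ pointwise.

\smallbreak
(c) The set $\dom\del_Cf$ is dense, and any $p+1$ of its points lie in a $p$-dimensional affine subspace. So assertion (b) of the theorem is optimal, and assertion (a) is optimal when $n\ge2p+2$. We do not know the best number when $n<2p+2$. For lines in $\R^3$, it is $2$ or $3$.
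\end{remark}

\section{Continuous functions in infinite dimension}
Finally we show that local uniform continuity cannot be weakened to continuity in (H2). The set $C$ below may have positive measure.

\begin{theorem}[Hyperplanes without subgradients]\label{infinite}
Let $X$ be an infinite dimensional Banach space, $\xi\in X^*$ have norm one and $C\subset\R$ be non-empty, compact and nowhere dense. There is a continuous $f:X\to\R$ such that $f(x)=0$ and $\del_Cf(x)=\emptyset$ whenever $\xi(x)\in C$.
\end{theorem}

\begin{proof}
\textit{First step.} Fix $e$ with $\xi(e)=1$ and write $x=y+se$ with $y\in Y=\ker\xi$. By the Josefson-Nissenzweig theorem \cite[Chapter XII]{Die84}, the dual of the infinite dimensional space $Y$ contains a weak$^*$ null sequence $(y_j^*)$ of norm one functionals.

Let $J$ be a compact interval with $C$ in its interior. Write $J\setminus C$ as a union of non-degenerate compact intervals $I_j$, $j\ge1$, with disjoint interiors, forming a locally finite family in $\R\setminus C$. Let $m_j$ be the midpoint of $I_j$ and $l_j$ its length, so that $l_j\to0$. Since $C$ is nowhere dense, each of its points is a cluster point of $(m_j)$. By compactness there are integers $0=j_0<j_1<\cdots$ such that every point of $C$ is within $1/k^2$ of some $m_j$ with $j_{k-1}<j\le j_k$. For $j$ in this range put $a_j:=1/k+\sqrt{l_j}$. Then $a_j\to0$ and $a_j/l_j\to\infty$.

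With $b_j(s):=(1-2|s-m_j|/l_j)^+$, define
\[
f(y+se):=-\sum_jb_j(s)\Big(a_j+\sqrt{|\la y_j^*,y\ra|}\Big).
\]
At most one term is non-zero at each point. Clearly $f$ vanishes on $\xi^{-1}(C)$ and is continuous elsewhere. Suppose that $y_i+s_ie\to\xb$ with $\xi(\xb)\in C$ and $s_i\in I_{j(i)}$. Then
\begin{equation}\label{escape}
j(i)\to\infty\quad\text{and}\quad\la y^*_{j(i)},y_i\ra\to0,
\end{equation}
because each $I_j$ is at positive distance from $C$ and $(y_i)$ converges in norm. Hence $f(y_i+s_ie)\to0$, and $f$ is continuous on $X$.

\medbreak
\textit{Second step.} We estimate the slope at $x=y+se$ with $s\in J$.

If $s\in C$, then for every $k$ there is $j$ with $|m_j-s|\le1/k^2$ and $f(y+m_je)\le-1/k$. So $|\nabla f|(x)=+\infty$.

If $s\in I_j\setminus\{m_j\}$, moving $s$ towards $m_j$ gives $|\nabla f|(x)\ge2a_j/(l_j\|e\|)$.

If $s=m_j$, moving $y$ in $Y$ gives $|\nabla f|(x)\ge\frac12|\la y_j^*,y\ra|^{-1/2}$, read as $+\infty$ when $\la y_j^*,y\ra=0$.

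In view of \eqref{escape}, $|\nabla f|(x_i)\to+\infty$ along every sequence converging to a point of $\xi^{-1}(C)$. Lemma \ref{absence} gives the conclusion.
\end{proof}

\begin{remark}
Let $C$ have positive measure. The same functions $b_j$ give two further limitations, already on $\R^2$ with $\xi(t,s)=s$.

\smallbreak
(a) The Fr\'echet subdifferential cannot replace $\del_L$ in Theorem \ref{hyper}. The continuous function $f(t,s):=-\sum_ja_jb_j(s)$ has infinite slope, hence no Fr\'echet subgradient, on $\R\times C$.

\smallbreak
(b) The inequality in Corollary \ref{direc}\,(a) cannot be made an equality. The Lipschitz function $f(t,s):=\sum_jl_jb_j(s)\sin(t/l_j)$ vanishes on $\R\times C$. Its gradient is $(b_j(s),0)$ when $t\in2\pi l_j\mathbb Z$ and $s\ne m_j$ is interior to $I_j$. So, for $u=(1,0)$, every $x\in\R\times C$ satisfies $f^r(x;u)=0$ and $f^{\del_L}(x;u)\ge1$.
\end{remark}

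\end{document}
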